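# A Li–Duan theorem and a link-free efficiency bound for single-index models of proportional dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-index models with unknown link when the ratio of dimension to sample size tends to a limit in $(0,1)$. We assume a finite response variance, the linearity condition, bounded fourth moments of projections, and a law of large numbers for quadratic forms of the covariates. The covariates need be neither normal nor independent. We find the exact limiting error of linear fits based on a strongly convex loss of quadratic growth, with or without composite quantile terms. We then construct a convex estimator that combines inverse composite quantile regression with least squares. Whenever the correlation between response and index is strictly between 0 and 1, its limiting angle to the true direction is at most that of least squares. The angle is strictly smaller unless the inverse regression residual is normal. For normal covariates, and under a nondegeneracy condition, a suitably tuned version is also asymptotically at least as accurate as the LASSO, or as least squares over any closed convex set containing the origin.

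*MSC:* 62G05; 62E20; 62J02

*Keywords:* Linearity condition; Composite quantile regression; Relative efficiency; LASSO; Single-index structure

## 1. Introduction

Suppose that a response $y$ depends on covariates $x\in\mathbb R^d$ through one linear combination,
$$y=G(\theta_0^\top x,\epsilon),\tag{1.1}$$
where $\epsilon$ is independent of $x$ and $G$ is unknown. Linear, transformation, binary choice and classical single-index models all have this form. Only the direction of $\theta_0$ is identifiable.

Li and Duan (1989) showed that the link can be ignored. If $E(x\mid\theta_0^\top x)$ is linear, the population slope of a linear fit with a convex loss is a multiple of $\theta_0$. Wang and Lin (2014) applied this principle to the composite quantile regression (CQR) of Zou and Yuan (2008), aiming to improve on least squares (LS) without estimating $G$. They justify the linearity condition by the theorem of Hall and Li (1993), which concerns large $d$. A population identity, however, says little about an estimator once $d$ is comparable to the sample size $n$. This leaves two questions. What does the linearity condition imply in that regime? Can a composite quantile fit be guaranteed to improve on LS there, whatever the link?

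Earlier efficiency guarantees concern linear models of low dimension. They include the theorem of Chernoff and Savage (1958) for normal scores, the bound of Zou and Yuan (2008), and the optimal convex losses of Feng et al. (2024). The normal approximation of Tu et al. (2026) for rank regression needs $d^3=o(n/\log^3n)$. Such comparisons can reverse when $d/n$ does not vanish (Bean et al., 2013).

In proportional dimension, exact error formulas for (1.1) are known for normal covariates. Thrampoulidis et al. (2015) treat LS and the generalized LASSO of Plan and Vershynin (2016), and Bellec (2022) treats general convex losses. Extensions beyond normal covariates have relied on independent coordinates (El Karoui, 2018; Han and Shen, 2023), or on asymptotic normality of $\theta^\top x$ throughout the parameter set (Montanari and Saeed, 2022). The linearity condition implies neither property.

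We obtain three results.

(i) Under the linearity condition and mild moment and concentration conditions, we find the exact limit of strongly convex linear fits when $d/n\to\gamma\in(0,1)$. It depends on the data distribution only through the law of $(\theta_0^\top x,y)$.

(ii) Under the same conditions, one convex estimator is asymptotically at least as accurate as LS for every link and error law under which $y$ is correlated, but not perfectly, with the index. We give an explicit lower bound on its gain.

(iii) For normal covariates, the comparison extends to any nondegenerate LS fit over a closed convex set containing the origin, for a suitable value of one tuning constant. Here $d$ may exceed $n$.

We know of no published result of type (i) or (ii) under these conditions. Section 2 presents the method and the theorems, and the Appendix contains the proofs.

## 2. The new method

### 2.1. Direction recovery in proportional dimension

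Let $(x_i,y_i)$, $i\le n$, be independent copies of $(x,y)$, whose law may depend on $n$. Let $X$ have rows $x_i^\top$. The covariance of $x$ is unknown and nonsingular. Since our estimators are affine equivariant, we may take $Ex=0$, $\operatorname{var}(x)=I$ and $|\theta_0|=1$, where $|\cdot|$ is the Euclidean norm. Put
$$z=\theta_0^\top x,\quad \bar x=x-z\theta_0,\quad \kappa_\theta=\theta_0^\top\theta,\quad r_\theta=|\theta-\kappa_\theta\theta_0|,\quad Q_\theta=(\kappa_\theta,r_\theta).$$
We measure error by $\angle(\theta)=\arccos\operatorname{corr}(\theta^\top x,z)$, so that $\tan\angle(\theta)=r_\theta/\kappa_\theta$. The conditions are as follows.

**(C1)** The pair $(z,y)$ converges in distribution and in second moments. The limit, also written $(z,y)$, is normalized so that $Ey=0$ and $Ey^2=1$.

**(C2)** $|E\{\bar x\,\varphi(z,y)\}|\to0$ for every bounded Lipschitz function $\varphi$.

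**(C3)** $\sup_{|v|=1}E(v^\top x)^4=O(1)$ and $\sup_{\|M\|_{\rm op}\le1}\operatorname{var}(x^\top Mx)=o(d^2)$.

For a measure $\nu$ on the quantile levels, with $\rho_\tau(w)=w(\tau-\mathbf 1_{w<0})$, define
$$D_\nu(w)=\int\min_bE\rho_\tau(w-b)\,\nu(d\tau)=\int_0^1F_w^{-1}(p)J_\nu(p)\,dp.\tag{2.1}$$
Here $F_w^{-1}$ is the quantile function of $w$ and $J_\nu(p)=\int(\tau-\mathbf 1_{p<\tau})\,\nu(d\tau)$. We allow any $\nu$ with $\int\tau(1-\tau)\,d\nu<\infty$ and $J_\nu\in L^2(0,1)$, including $\nu=0$. The last expression in (2.1) is the dispersion of Jaeckel (1972).

Consider criteria of the form
$$\mathcal L(u)=EL(y,u)+D_\nu(y-u)+\min_bD_{\nu'}(u-by).\tag{2.2}$$
We require that $L(y,u)-\lambda u^2$ be convex in $u$ for some $\lambda>0$, and that $|L(p)-L(p')|\le C(1+|p|+|p'|)|p-p'|$ on $\mathbb R^2$. One example is the criterion of Wang and Lin (2014) plus any positive multiple of squared error. A subscript $n$ denotes evaluation under the empirical distribution. Let
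$$(\check a,\check\theta)=\arg\min_{a,\theta}\mathcal L_n(a+X\theta).\tag{2.3}$$
Throughout, $N$ is standard normal and independent of $(z,y)$.

**Theorem 1.** *Assume (C1)–(C3) and $d/n\to\gamma\in(0,1)$, and let $\mathcal L$ be as in (2.2). The convex problem*
$$\min\big\{\mathcal L(u):\ u\in L^2,\ \kappa\in\mathbb R,\ r\ge0,\ \operatorname{sd}(u-\kappa z-rN)\le\sqrt\gamma\,r\big\}\tag{2.4}$$
*has a unique solution $(u^*,\kappa^*,r^*)$. In probability, $Q_{\check\theta}\to(\kappa^*,r^*)$, and the minimum in (2.3) converges to that in (2.4).*

**Remark 1.** At $\gamma=0$ the constraint in (2.4) reads $u=a+\kappa z+rN$, and Jensen's inequality forces $r=0$. This is the Li–Duan conclusion. For $\gamma>0$, Theorem 1 says that $\bar x$ acts on the fit like independent normal noise, even if some of its projections are far from normal.

**Remark 2.** The linearity condition $E(\bar x\mid z)=0$ implies (C2). So does the Hall–Li form $|E(\bar x\mid z)|\to0$ in probability, because unit projections of $\bar x$ are bounded in $L^2$.

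Condition (C3) holds for independent coordinates with bounded fourth moments. It holds for all log-concave laws, by the Poincaré inequality of Klartag (2023), and for spherical laws with $|x|^2/d\to1$ in $L^2$. It excludes multivariate $t$ laws with fixed degrees of freedom.

### 2.2. Estimation and efficiency

Ordinary CQR cannot have an efficiency guarantee for every link. Take $x$ normal and $y=\mathbf 1_{z>q}$, fix finitely many quantile levels, and let $q$ be large. At slope and intercepts zero, the residuals on $\{y=0\}$ sit at the kink of $\rho_\tau$. Their subgradients can be chosen to cancel the small contribution of $\{y=1\}$. Thus zero is a population CQR slope, although the LS slope is nonzero.

We make two changes. First, we regress the index on the response, as in inverse regression (Li, 1991). Second, we space the quantile levels equally on the probit scale. That is, we take $\nu$ to be the image of Lebesgue measure under the normal distribution function $\Phi$, and write $D$ for $D_\nu$. Then $J_\nu=\Phi^{-1}$, which gives normal scores. As in Bradic et al. (2011), we also allow a squared-error component.

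For $\alpha\in[0,1]$, put
$$D^y(u)=\min_bD(u-by),\qquad S(u)^2=\alpha\min_b\operatorname{var}(u-by)+(1-\alpha)D^y(u)^2.$$
For a closed convex set $\mathcal K$ and $t>0$, the estimator is
$$\hat\theta_t\in\arg\min\big\{S_n(X\theta):\ \theta\in\mathcal K,\ \operatorname{cov}_n(y,X\theta)=t\big\}.\tag{2.5}$$
This is a convex program, and it estimates neither a link nor a density. When $\mathcal K=\mathbb R^d$, the direction of $\hat\theta_t$ does not depend on $t$.

Let $\tilde\theta$ be the LS estimator, which minimizes $\operatorname{sd}_n(y-X\theta)$ over $\mathcal K$. Let $\varrho=Eyz$ under the limit law, with the sign of $\theta_0$ chosen so that $\varrho\ge0$. Write $\xi=z-\varrho y$ for the inverse regression residual.

**Theorem 2.** *Assume (C1)–(C3), $d/n\to\gamma\in(0,1)$ and $0<\varrho<1$. Let $\mathcal K=\mathbb R^d$ and $0<\alpha\le1$. Then $\angle(\tilde\theta)\to\arctan r_{\rm LS}$ and $\angle(\hat\theta_t)\to\arctan r_\alpha$ in probability, where*
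$$r_{\rm LS}^2=\frac{\gamma}{1-\gamma}\cdot\frac{1-\varrho^2}{\varrho^2},\qquad r_\alpha\le\frac{r_{\rm LS}}{\Gamma},$$
$$\Gamma=\gamma+\frac{1-\gamma}{\sqrt{\alpha+(1-\alpha)W}},\qquad W=\frac{D(\xi+r_{\rm LS}N)^2}{\operatorname{var}(\xi+r_{\rm LS}N)}.$$
*Always $\Gamma\ge1$. If $\alpha<1$, then $\Gamma>1$ unless $\xi$ is normal.*

**Remark 3.** The efficiency relative to LS, $r_{\rm LS}^2/r_\alpha^2$, is therefore at least $\Gamma^2$. The number $W$ is the squared correlation in the normal probability plot of $\xi+r_{\rm LS}N$. Model (1.1) is preserved by transformations of the response. A heavy-tailed $y$ may thus be replaced by a bounded function of it, and the comparison is then with LS on that function.

### 2.3. Estimation under LASSO-type constraints

For variable selection one takes $\mathcal K$ to be an $\ell_1$ ball, possibly weighted or grouped. Let
$$e(\kappa,r)=\{1-\varrho^2+(\kappa-\varrho)^2+r^2\}^{1/2},$$
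so that $e(Q_\theta)$ is the limiting prediction error of $\theta$. We use the following nondegeneracy condition.

**(C4)** In probability, $Q_{\tilde\theta}\to P=(\kappa_0,r_0)$ and $\operatorname{sd}_n(y-X\tilde\theta)\to e_0$, where the limits are constants with $\kappa_0>0$ and $0<e_0<e(P)$.

In words, the constrained LS fit is informative, does not interpolate, and has training error below its prediction error. Limits of this kind are computed by Thrampoulidis et al. (2015).

**Theorem 3.** *Let $x$ be normal, with $d=d_n$ arbitrary. Let $\mathcal K=\mathcal K_n$ be nonrandom closed convex sets containing $0$. Assume (C1), (C4) and $0<\varrho<1$. For each $\alpha\in[0,1]$ there is a constant $t>0$ such that (2.5) has a solution with probability tending to one and, uniformly over its solutions,*
$$\angle(\hat\theta_t)\le\angle(\tilde\theta)+o_P(1).$$

**Remark 4.** The set $\mathcal K$ need not contain the population LS slope. For a norm ball, changing $t$ is equivalent to changing the radius. Every LASSO fit satisfying (C4) is therefore matched or improved by a point on the path of (2.5). The theorem asserts that a suitable $t$ exists; its value depends on the unknown law. It compares directions and makes no claim about exact support recovery.

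## Appendix. Proofs

We write $\|\cdot\|$ for the $L^2$ norm, and regard vectors in $\mathbb R^n$ as random variables under the empirical distribution. "Whp" means with probability tending to one. The letter $C$ denotes constants free of $n$.

### A.1. Proof of Theorem 1

We begin with smooth losses. Step 1 below follows the leave-one-out method of El Karoui et al. (2013). Step 2 obtains normality from a martingale over the observations, which removes the need for independent coordinates. A split into a non-normal mean and a normal fluctuation appears for factor models in Mai and Liao (2025). Limit problems posed in $L^2$ are used by Bellec and Koriyama (2023).

**Lemma A.1.** *Assume (C1)–(C3) and $d/n\to\gamma>0$, and let $\eta>0$. Let $\ell(y,u)$ and its $u$-derivatives $\ell',\ell''$ be jointly continuous. Suppose that $\ell(y,0)$, $\ell'(y,0)$, $\ell''$ and $\ell'''$ are bounded, and that $\ell''\ge1/C$. Let $\hat\theta$ minimize*
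$$\Lambda(\theta)=n^{-1}\sum_i\ell(y_i,x_i^\top\theta)+\eta|\theta|^2/2.$$
*Then $\Lambda(\hat\theta)$ and $Q_{\hat\theta}$ converge in probability to the value and the unique optimal $(\kappa,r)$ of*
$$\min\big\{E\ell(y,u)+\eta(\kappa^2+r^2)/2:\ \|u-\kappa z-rN\|\le\sqrt\gamma\,r\big\}.\tag{A.1}$$

**Proof.** *Step 1: removing one observation.* Let $H$ be the Hessian of $\Lambda$ at $\hat\theta$. Let $\Lambda_{(i)}$ omit the $i$th summand, and let $\theta_{(i)}$ and $H_{(i)}$ be its minimizer and its Hessian there. Comparison with $\theta=0$ gives $|\hat\theta|,|\theta_{(i)}|\le C$. Put
$$u_i=x_i^\top\hat\theta,\quad w_i=x_i^\top\theta_{(i)},\quad \psi_i=\ell'(y_i,u_i),\quad \ell_i''=\ell''(y_i,u_i),$$
$$\Delta_i=\hat\theta-\theta_{(i)},\quad \tilde\Delta_i=-\psi_iH_{(i)}^{-1}x_i/n,\quad c_i=\operatorname{tr}H_{(i)}^{-1}/n,\quad \hat c=\operatorname{tr}H^{-1}/n.$$

Since $\nabla\Lambda_{(i)}(\hat\theta)=-\psi_ix_i/n$, we have $\Delta_i=-\psi_i\bar H^{-1}x_i/n$ for an averaged Hessian $\bar H\succeq\eta I$. Thus $w_i-u_i$ is a nonnegative multiple of $\psi_i$, and so $|\psi_i|\le|\ell'(y_i,w_i)|$. Also $|u_i|\le C(1+|\psi_i|)$. By (C3), $w_i$, $\psi_i$ and $u_i$ are bounded in $L^4$.

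Both $n|\Delta_i|^2$ and $n|\tilde\Delta_i|^2$ are at most $C\psi_i^2|x_i|^2/n$. They are uniformly integrable because $|x_i|^2/n\to\gamma$ in $L^2$.

For $k\ne i$, the bound $H_{(i)}\succeq\eta I+x_kx_k^\top/(Cn)$ gives $|H_{(i)}^{-1}x_k|^2\le Cn$. Hence, by (C3),
$$\sum_{k\ne i}(x_k^\top\tilde\Delta_i)^4=O_P(1/n).$$
Taylor expansion gives
$$\nabla\Lambda_{(i)}(\theta_{(i)}+\tilde\Delta_i)-\nabla\Lambda_{(i)}(\hat\theta)=n^{-1}\sum_{k\ne i}R_kx_k,\qquad |R_k|\le C(x_k^\top\tilde\Delta_i)^2.$$
Take the inner product with $v=\tilde\Delta_i-\Delta_i$, and use $\ell''\ge1/C$ and the Cauchy–Schwarz inequality. This yields
$$n|v|^2+\sum_{k\ne i}(x_k^\top v)^2\le C\sum_{k\ne i}R_k^2=O_P(1/n).$$
By (C3), $x_i^\top H_{(i)}^{-1}x_i/n=c_i+o_P(1)$. Together with uniform integrability, these bounds give
$$nE|\Delta_i-\tilde\Delta_i|^2\to0,\qquad u_i=w_i-c_i\psi_i+o_P(1).\tag{A.2}$$

They also give $\max_{k\ne i}|x_k^\top\Delta_i|=o_P(1)$. So $H-\ell_i''x_ix_i^\top/n$ lies between $(1\pm o_P(1))H_{(i)}$ in the semidefinite order. The Sherman–Morrison formula now shows that
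$$\hat c=c_i+o_P(1),\qquad \frac{\ell_i''\,x_i^\top H^{-1}x_i}{n}=\frac{c_i\ell_i''}{1+c_i\ell_i''}+o_P(1).\tag{A.3}$$

*Step 2: the fluctuation is normal.* Let $m=E\hat\theta$. It suffices to argue along a subsequence on which
$$\theta_0^\top m\to\kappa,\quad E|\hat\theta-m|^2\to r^2,\quad (z,y,\bar x^\top m)\Rightarrow(z,y,\zeta),\quad \hat c\Rightarrow c.$$
The limit $c$ is bounded but may be random. By (C2), $E(\zeta\mid z,y)=0$. By (C3), $E\zeta^2=\lim r_m^2$.

Choose $B=B_n\to\infty$ so slowly that $B^4/n\to0$ and $B^4\sup_{\|M\|_{\rm op}\le1}\operatorname{var}(x^\top Mx)/n^2\to0$. Put $\Delta_j'=\tilde\Delta_j\mathbf 1_{|\psi_j|\le B}$. Then $nE|\Delta_j-\Delta_j'|^2\to0$. For any $v$ determined by the observations other than the $j$th,
$$E\{(v^\top\Delta_j')^2\mid\text{other observations}\}\le CB^2|v|^2/n^2,\qquad E|\Delta_j'|^4\le CB^4/n^2.\tag{A.4}$$

Let $E_j$ denote expectation given the first $j$ observations, and define
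$$\delta_j=(E_j-E_{j-1})\Delta_j',\qquad Z_k=\sum_{j\le k}\delta_j,\qquad V=\sum_{j\le n}E_{j-1}\delta_j\delta_j^\top.$$
Since $\hat\theta-m=\sum_j(E_j-E_{j-1})\Delta_j$, orthogonality gives $E|\hat\theta-m-Z_n|^2\to0$. By (A.4), $\|V\|_{\rm op}\le CB^2/n$. In particular, $v^\top(\hat\theta-m)\to0$ in $L^2$ for bounded nonrandom $v$.

We claim that $\operatorname{tr}V\to r^2$ in probability. By the Efron–Stein inequality,
$$\operatorname{var}|\hat\theta|^2\le nE\big(2\theta_{(1)}^\top\Delta_1+|\Delta_1|^2\big)^2\to0.$$
For the first term, replace $\Delta_1$ by $\Delta_1'$ and use (A.4). For the second, $|\Delta_1|$ is bounded and $o_P(1)$, while $n|\Delta_1|^2$ is uniformly integrable. It follows that $|\hat\theta-m|^2$ and $|Z_n|^2$ tend to $r^2$ in probability. Next, $|Z_n|^2-\operatorname{tr}V$ is the sum of the martingale differences
$$2Z_{j-1}^\top\delta_j+|\delta_j|^2-E_{j-1}|\delta_j|^2.$$
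Its variance is $O(B^4/n)$ by (A.4), which proves the claim.

Take two new independent observations $(x,y)$ and $(x',y')$. By (C3) and the choice of $B$, the forms $x^\top Vx$ and $x'^\top Vx'$ tend to $r^2$ in probability. Also $E(x^\top Vx')^2=E\operatorname{tr}V^2\to0$. For $v=t_1x+t_2x'$, (C3) and (A.4) give $\sum_jE(v^\top\delta_j)^4=O(B^4/n)$.

Apply the martingale central limit theorem (Hall and Heyde, 1980) conditionally on the two new observations. It shows that $(z,y,\bar x^\top m,x^\top Z_n)$ and its primed version converge jointly to two independent copies of $(z,y,\zeta,rN)$. Taking the mean and variance of conditional expectations, we see that the law of the first vector given the sample converges in probability to this limit.

We may replace $Z_n$ by $\theta_{(1)}-m$, since the difference is $o_P(1)$ in norm. Given observations $2,\dots,n$, the first observation is itself a new one and $c_1$ is fixed. Therefore
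$$\big(c_1,\ z_1,\ y_1,\ \bar x_1^\top m,\ x_1^\top(\theta_{(1)}-m)\big)\Rightarrow(c,z,y,\zeta,rN),\tag{A.5}$$
where $c$, $(z,y,\zeta)$ and $N$ are independent.

*Step 3: identifying the limit.* Put $w=\kappa z+\zeta+rN$. Let $u$ solve $u+c\ell'(y,u)=w$, and let $\psi=\ell'(y,u)$. As a function of $w$, $\psi$ is increasing, with derivative $\psi'=\ell''/(1+c\ell'')$. We have the exact identities
$$\eta\hat\theta=-n^{-1}\sum_i\psi_ix_i,\qquad d/n=\eta\hat c+n^{-2}\sum_i\ell_i''\,x_i^\top H^{-1}x_i.$$
Take inner products of the first with $\theta_0$, $m-\kappa_m\theta_0$ and $\hat\theta-m$. Multiply each of the four scalar identities by a bounded continuous function of $\hat c$, and take expectations. Exchangeability, the $L^4$ bounds, (A.2), (A.3) and (A.5) give
$$\eta\kappa=-E\psi z,\quad \eta E\zeta^2=-E\psi\zeta,\quad \eta r^2=-E\psi(rN-c\psi),\quad \gamma=c(\eta+E\psi').\tag{A.6}$$
These hold for almost every value of $c$, with expectations taken at that fixed value.

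Let $\psi_0$ be $\psi$ evaluated at $w-\zeta$. Monotonicity gives $E\psi\zeta\ge E\psi_0\zeta$, and $E\psi_0\zeta=0$ because $E(\zeta\mid z,y)=0$. The second equation in (A.6) therefore forces $\zeta=0$. Hence $Q_{\hat\theta}\to(\kappa,r)$ in probability.

The last equation gives $c>0$. Stein's identity and the last two equations give
$$E\psi N=r(\gamma/c-\eta),\qquad c\|\psi\|=\sqrt\gamma\,r.$$
So $(u,\kappa,r)$ is feasible in (A.1). For any feasible $(u',\kappa',r')$,
$$E\psi u'\ge\kappa'E\psi z+r'E\psi N-\sqrt\gamma\,r'\|\psi\|=-\eta(\kappa\kappa'+rr'),$$
with equality at $(u,\kappa,r)$. By convexity of $\ell$, the objective at $(u',\kappa',r')$ exceeds that at $(u,\kappa,r)$ by at least $\eta\{(\kappa'-\kappa)^2+(r'-r)^2\}/2$. This identifies $(\kappa,r)$ uniquely.

By (A.5) and uniform integrability, $E\Lambda(\hat\theta)$ converges to the value of (A.1). Finally, $|\min\Lambda-\min\Lambda_{(i)}|\le C(1+w_i^2)/n$, so the Efron–Stein inequality gives $\operatorname{var}\Lambda(\hat\theta)=O(1/n)$. ∎

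**Lemma A.2.** *Under (C3) and $d/n\to\gamma\in(0,1)$, there is $c_0>0$ such that whp $\operatorname{var}_n(X\theta)\ge c_0|\theta|^2$ for all $\theta$.*

**Proof.** Bai and Zhou (2008) show that the second part of (C3) implies the Marchenko–Pastur law for the sample covariance matrix. Centering is a rank-one change and does not affect this limit. Apply their result to the first $\lfloor(1+\gamma)n/2\rfloor$ rows. For some $c_1>0$, the eigenvectors with eigenvalues below $c_1$ span a space $\mathcal E$ of dimension $o_P(n)$. This proves the bound for unit vectors at distance at least $\delta$ from $\mathcal E$, for any fixed $\delta>0$.

For the other unit vectors we use the small-ball method of Koltchinskii and Mendelson (2015). Pair the remaining rows to form $k\asymp n$ independent differences $v_j$. By the fourth moment bound, $E\min(|v_j^\top\theta|,1)\ge c_2>0$. By symmetrization, contraction and bounded differences, the empirical averages deviate from these means by at most
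$$C\big(\sqrt{\dim\mathcal E/k}+\delta\sqrt{d/k}\big)+o_P(1),$$
uniformly over unit $\theta$ within $\delta$ of $\mathcal E$. For small $\delta$ this is below $c_2/2$ whp. Then $k^{-1}\sum_j(v_j^\top\theta)^2\ge c_2^2/4$, which gives the bound. ∎

**Proof of Theorem 1.** The constraint in (2.4) implies $\operatorname{sd}(u)\ge(1-\sqrt\gamma)(\kappa^2+r^2)^{1/2}$. So the feasible $u$ form a closed convex cone, on which the strongly convex functional $\mathcal L$ has a unique minimizer $u^*$.

The function $\operatorname{var}(u^*-\kappa z-rN)-\gamma r^2$ is strictly convex in $(\kappa,r)$. If two pairs were feasible with $u^*$, their midpoint would be strictly feasible. Then $u^*$ would minimize $\mathcal L$ over all of $L^2$, and by Jensen's inequality it would be a function of $y$. This gives $\operatorname{sd}(u^*-\kappa z-rN)\ge r$, contradicting strict feasibility. Hence the solution is unique, and every minimizing sequence of triples converges to it.

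Given $R,\varepsilon>0$, there are finitely many losses $\ell_j$ as in Lemma A.1 such that
$$\big|\mathcal L(u)-\min_jE\ell_j(y,u)\big|\le\varepsilon\ \text{ if }\|u\|\le R,\qquad E\ell_j(y,u)\ge\|u\|^2/C_0-C_0\ \text{ for all }u.\tag{A.7}$$
Here $C_0$ is free of $R$ and $\varepsilon$. Both bounds hold for the limit law of $y$, and whp for its empirical law. The losses are built in four steps.

1. Restrict $b$ in (2.2) to a bounded interval. This is possible because $D_{\nu'}(\pm y)>0$ unless $\nu'=0$.
2. Approximate $J_\nu$ and $J_{\nu'}$ in $L^2$ by centered nondecreasing step functions. This leaves finitely many quantile levels. Their optimal intercepts are bounded by Chebyshev's inequality, so they and $b$ can be restricted to finite grids.
3. Truncate $y$, using (C1) and the Lipschitz condition on $L$.
4. Replace each resulting loss by its Moreau envelope in $u$ with a small parameter, and convolve with a narrow smooth symmetric kernel.

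The second bound in (A.7) follows from strong convexity of $L$ and nonnegativity of the check losses.

By that bound and its analogue for $\mathcal L$, we can fix $R$ so that all near-minimizers satisfy $\|u\|\le R-1$. For $u=a+X\theta$ with $\|u\|\le R$, Lemma A.2 and $|n^{-1}\sum x_i|^2\to_P\gamma$ bound $|\theta|$ and $|a|$ whp. In (2.4), $\kappa$, $r$ and $a=Eu$ are bounded likewise. Restrict $a$ to a fine grid, and add $\varepsilon|\theta|^2/2$ to the sample problem and $\varepsilon(\kappa^2+r^2)/2$ to the limit problem. Both minima change by $O(\varepsilon)$.

We are left with the minimum of finitely many problems covered by Lemma A.1. Choose the one with the smallest limiting value. Its sample solution is whp an $O(\varepsilon)$-minimizer of (2.3). By strong convexity and Lemma A.2, it lies within $O(\sqrt\varepsilon)$ of $\check\theta$. Its limit is an $O(\varepsilon)$-minimizer of (2.4). Letting $\varepsilon\to0$ completes the proof. ∎

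### A.2. Proof of Theorem 2

By the rearrangement inequality, $D(w)$ is the maximum of $EwN^*$ over standard normal variables $N^*$. Hence $D(w)\le\operatorname{sd}(w)$, with equality only for normal or constant $w$. This inequality also underlies the proof of the Chernoff–Savage theorem by Gastwirth and Wolff (1968).

It follows that $S$ is a seminorm with $S\le\|\cdot\|$, whose kernel is the span of $1$ and $y$. By Jensen's inequality, conditioning on a $\sigma$-field for which $y$ is measurable does not increase $S$.

For $Q=(\kappa,r)$, define
$$w_Q=\kappa\xi+rN,\quad \sigma(Q)=\|w_Q\|,\quad \varpi(Q)=S(w_Q)/\sigma(Q),\quad f_s(Q)=\operatorname{dist}(w_Q,\{S\le s\}).$$
Conditioning on $(y,w_Q)$ shows that $f_s(Q)$ depends only on their joint law. Since $\kappa z+rN=w_Q+\varrho\kappa y$, the distance from $\kappa z+rN$ to $\{u:S(u)\le s,\ Eyu=t\}$ is the convex function
$$F_{s,t}(Q)=\{f_s(Q)^2+(t-\varrho\kappa)^2\}^{1/2}.$$

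The next lemma is the source of the efficiency gain. It says that normal noise moves a point away from $\{S\le s\}$ at least as fast as from a ball of radius $s$.

**Lemma A.3.** *For $\kappa>0$, $\varpi(\kappa,r)$ is nondecreasing in $r\ge0$. If $f_s(Q)>0$, then*
$$s\le\varpi(Q)\{\sigma(Q)-f_s(Q)\},\tag{A.8}$$
*and, for $r'>r\ge0$,*
$$\{f_s(\kappa,r')+s\}^2\ge\{f_s(\kappa,r)+s\}^2+r'^2-r^2.\tag{A.9}$$

**Proof.** Let $N'$ be a further independent standard normal variable. For $u\in L^2$, put $\bar u=E(u\mid z,y,N)$. Choose a standard normal $N^*$, measurable with respect to $(z,y,N)$, that attains $D(\bar u)$. Every variable $N^*\cos\phi+N'\sin\phi$ is standard normal, so
$$D(u)\ge D(\bar u)\cos\phi+E(uN')\sin\phi.$$
Maximizing over $\phi$ gives $D(u)^2\ge D(\bar u)^2+(EuN')^2$. The standard deviation satisfies the same inequality. Apply both to $u-by$ and minimize over $b$ to get
$$S(u)^2\ge S(\bar u)^2+(EuN')^2.\tag{A.10}$$

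Let $\beta^2=r'^2-r^2$ and represent $w_{(\kappa,r')}$ as $w_Q+\beta N'$. By (A.10), passing from $r$ to $r'$ adds at least $\beta^2$ to $S^2$. It adds exactly $\beta^2$ to $\sigma^2$. Since $\varpi\le1$, this proves monotonicity.

The point $sw_Q/S(w_Q)$ belongs to $\{S\le s\}$, which gives (A.8).

For (A.9), take any $u$ with $S(u)\le s$, and put $s_1=S(\bar u)$ and $s_2=EuN'$. Then $s_1^2+s_2^2\le s^2$. The ball of radius $s-s_1$ about $\bar u$ lies in $\{S\le s\}$, and $w_Q$ does not. Hence $\|w_Q-\bar u\|\ge f_s(Q)+s-s_1$. By orthogonality and the triangle inequality in $\mathbb R^2$,
$$\|w_Q+\beta N'-u\|\ge\big[\{f_s(Q)+s-s_1\}^2+(\beta-s_2)^2\big]^{1/2}\ge\big[\{f_s(Q)+s\}^2+\beta^2\big]^{1/2}-s.\qquad∎$$

Fix $P=(\kappa_0,r_0)$ with $\kappa_0>0$ and $r_0\ge0$. As $s$ runs over $[0,S(w_P))$, the distance $v=f_s(P)$ decreases continuously and strictly through $(0,\sigma(P)]$. Write $s(v)$ for the inverse function, and put
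$$A(v)=\frac{d}{dk}f_{s(v)}(kP)\Big|_{k=1}.$$
Then $A(v)=EUw_P$, where $U$ is the unit vector pointing to $w_P$ from its projection on $\{S\le s(v)\}$. Projections on these nested closed convex sets vary continuously with $s$, so $A$ is continuous. Since the sets contain $0$,
$$v\le A(v)\le\sigma(P).\tag{A.11}$$

**Lemma A.4.** *Let $0<\varrho<1$, and let $T$ be an affine function of $(\kappa,r)$ with $T(P)=\omega>0$. Suppose that $\phi\in[0,\pi/2)$ and $v=\omega\cos\phi\le\sigma(P)$ satisfy*
$$A(v)\cos\phi-\varrho\kappa_0\sin\phi=T(P)-T(0).\tag{A.12}$$
*Put $s=s(v)$ and $t=\varrho\kappa_0+\omega\sin\phi$. Suppose also that*
$$\text{(a) }\ \frac{r_0\cos\phi}{v+s}>\partial_rT\qquad\text{or}\qquad\text{(b) }\ \frac{r_0\cos\phi}{\sigma(P)}\ge\partial_rT.$$
*Then $F_{s,t}(P)=T(P)$. Moreover, $F_{s,t}>T$ at the origin and wherever $\kappa_0r>r_0\kappa$.*

**Proof.** Equality at $P$ is immediate. By (A.11) and (A.12), $T(0)\le t\sin\phi<t=F_{s,t}(0)$.

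Since $F_{s,t}-T$ is convex and vanishes at $P$, it remains to treat points $Q=(k\kappa_0,r)$ near $P$ with $r>kr_0$. We have
$$F_{s,t}(Q)\ge f_s(Q)\cos\phi+(t-\varrho k\kappa_0)\sin\phi,\qquad f_s(kP)\ge v+(k-1)A(v).$$
With (A.12), these give
$$F_{s,t}(Q)-T(Q)\ge\{f_s(Q)-f_s(kP)\}\cos\phi-(r-kr_0)\,\partial_rT.$$
Put $h_k=f_s(kP)+s$. By (A.9),
$$f_s(Q)-f_s(kP)\ge(h_k^2+r^2-k^2r_0^2)^{1/2}-h_k.$$
The right side equals $(r-kr_0)\{r_0/(v+s)+o(1)\}$ as $Q\to P$, which settles case (a).

The same expression decreases in $h_k$, and $h_k\le\sigma(kP)$ by (A.8). So it is at least $\sigma(Q)-\sigma(kP)$. By strict convexity of $\sigma$ in $r$, this exceeds $(r-kr_0)r_0/\sigma(P)$, which settles case (b). ∎

**Proof of Theorem 2.** For LS, problem (2.4) reduces to minimizing $e(\kappa,r)-\sqrt\gamma\,r$. The solution is $\kappa=\varrho$ and $r=\varrho\,r_{\rm LS}$. This also covers $\alpha=1$, for which (2.5) gives the LS direction. From now on let $\alpha<1$.

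*Convergence.* Consider
$$\mathcal L^*(u)=\alpha E(y-u)^2+(1-\alpha)D^y(u)^2=S(u)^2+\alpha(1-Eyu)^2+\alpha(Eu)^2.$$
Let $(u^*,\kappa^*,r^*)$ minimize $\mathcal L^*$ under the constraint of (2.4). Trying $u=\kappa z$ with small $\kappa>0$ shows that $\mathcal L^*(u^*)<\alpha$, so $Eyu^*>0$. No nonconstant affine function of $y$ is feasible, because $\varrho<1$. Hence $D^*=D^y(u^*)>0$.

Put $\mathcal L^\mu(u)=\alpha E(y-u)^2+\mu D^y(u)$ and $\mu^*=2(1-\alpha)D^*$. Up to an additive constant,
$$\mathcal L^*=\mathcal L^{\mu^*}+(1-\alpha)(D^y-D^*)^2.\tag{A.13}$$
The last term is of second order at $u^*$, so $u^*$ also minimizes the convex functional $\mathcal L^{\mu^*}$.

Theorem 1 applies to $\mathcal L^\mu$ for every $\mu>0$. The sample minima are concave in $\mu$. Their limit has derivative $D^*$ at $\mu^*$, since strong convexity makes the minimizer continuous in $\mu$. The value of $D^y_n$ at the minimizer of $\mathcal L_n^{\mu^*}$ is a supergradient of the sample minimum, so it converges in probability to $D^*$.

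By (A.13), that minimizer is an $o_P(1)$-minimizer of $\mathcal L_n^*$. By Lemma A.2, the exact minimizer $\theta$ of $\mathcal L^*_n$ therefore satisfies $Q_\theta\to(\kappa^*,r^*)$. Whp it has $\operatorname{cov}_n(y,X\theta)>0$, and it uniquely minimizes $S_n$ among slopes with the same covariance. By homogeneity it is a positive multiple of $\hat\theta_t$.

*The bound.* Put $\Gamma(r)=\gamma+(1-\gamma)/\varpi(1,r)\ge1$. Take any $r_0$ with $r_0\Gamma(r_0)>r_{\rm LS}$, and write $\Gamma_0=\Gamma(r_0)$. We apply Lemma A.4 with $P=(1,r_0)$ and $T(\kappa,r)=\sqrt\gamma\,r$. Then $\omega=\sqrt\gamma\,r_0$, and $\sigma=\sigma(P)$ satisfies $\sigma^2=1-\varrho^2+r_0^2$.

The left side of (A.12) is at least $\omega$ at $\phi=0$ and is negative near $\pi/2$. So (A.12) has a solution $\phi$. Condition (a) reads $v>\gamma(v+s)$. By (A.8), it holds if $v\Gamma_0>\gamma\sigma$.

Suppose instead that $\cos\phi\le\sqrt\gamma\,\sigma/(r_0\Gamma_0)$. Then
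$$\cos^2\phi<\gamma(1-\varrho^2)/r_{\rm LS}^2+\gamma=1-(1-\gamma)(1-\varrho^2).$$
On the other hand, (A.11) and (A.12) give
$$\varrho\sin\phi\le\sigma\cos\phi-\omega\le\frac{\sqrt\gamma\,(1-\varrho^2)}{r_0\Gamma_0}<\varrho\sqrt{(1-\gamma)(1-\varrho^2)}.$$
The two bounds contradict $\cos^2\phi+\sin^2\phi=1$. Hence (a) holds.

Let $(s,t)$ be given by Lemma A.4. Since $F_{s,t}(P)=\sqrt\gamma\,r_0$, some feasible $u$ has $Eyu=t$ and $S(u)\le s$. Rescale $(u^*,\kappa^*,r^*)$ so that $Eyu^*=t$. It minimizes $S$ among feasible points with this covariance, so $S(u^*)\le s$. Hence $F_{s,t}(\kappa^*,r^*)\le\sqrt\gamma\,r^*$. Lemma A.4 now gives $\kappa^*>0$ and $r_\alpha=r^*/\kappa^*\le r_0$.

By Lemma A.3, $\Gamma(r)$ is nonincreasing. Also $\Gamma(r_{\rm LS})\ge\Gamma$, because $D^y\le D$. If $\Gamma>1$, every $r_0\in(r_{\rm LS}/\Gamma,r_{\rm LS})$ is therefore allowed. If $\Gamma=1$, every $r_0>r_{\rm LS}$ is allowed. In both cases $r_\alpha\le r_{\rm LS}/\Gamma$.

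Finally, $W\le1$, with equality only if $\xi+r_{\rm LS}N$ is normal. By characteristic functions, this happens only if $\xi$ is normal. ∎

### A.3. Proof of Theorem 3

We use the convex Gaussian min–max theorem (Thrampoulidis et al., 2014, Theorem II.1 and inequality (21)). Let a matrix $\mathbf G$ and vectors $g,g'$ have independent standard normal entries. For a continuous function $q$ on a product of compact sets, put
$$\Phi_1=\min_v\max_u\{u^\top\mathbf Gv+q(v,u)\},\qquad \Phi_2=\min_v\max_u\{|v|g^\top u+|u|g'^\top v+q(v,u)\}.$$
Then $\Pr(\Phi_1<c)\le2\Pr(\Phi_2\le c)$ for every $c$. If the sets are convex and $q$ is convex–concave, then also $\Pr(\Phi_1>c)\le2\Pr(\Phi_2\ge c)$.

Below, $h\sim N(0,(I-\theta_0\theta_0^\top)/n)$.

**Lemma A.5.** *Let $x$ be normal. Let $\mathcal C_n\subset\mathbb R^n$ be closed convex sets determined by $(z_i,y_i)_{i\le n}$, such that $\operatorname{dist}_n(\kappa z+rg,\mathcal C_n)\to F(\kappa,r)$ in probability for all $(\kappa,r)$. Let $\Theta_n$ be nonrandom, nonempty, uniformly bounded compact sets, and put*
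$$M_n=\min_{\Theta_n}\operatorname{dist}_n(X\theta,\mathcal C_n),\qquad m_n=\min_{\Theta_n}\{F(Q_\theta)-h^\top\theta\}.$$
*For any $\delta>0$, the following hold.*

*(a) If $c>0$ and $m_n\ge c+\delta$ whp, then $M_n\ge c$ whp.*

*(b) If $\Theta_n$ is convex, $c\ge0$ and $m_n\le c-\delta$ whp, then $M_n\le c$ whp.*

**Proof.** Condition on $(z_i,y_i)_{i\le n}$. Then $X\theta=\kappa_\theta z+\mathbf G\theta_\perp$, where $\theta_\perp$ collects the coordinates orthogonal to $\theta_0$. Write the distance as a maximum over the unit ball, using the support function of $\mathcal C_n$. Apply the theorem with $v=(\varepsilon\kappa_\theta,\theta_\perp)$ and with $\mathcal C_n$ intersected with a large ball. For fixed $n$, let $\varepsilon\downarrow0$ and let the radius grow. The inner maximum in $\Phi_2$ becomes at most
$$\big\{\operatorname{dist}_n(\kappa_\theta z+r_\theta g,\mathcal C_n)-h^\top\theta\big\}_+,$$
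with equality when the distance is positive. The distances converge uniformly on bounded sets, since they are Lipschitz in $(\kappa,r)$. This proves (b); apply the probability bound at $c'>c$ and let $c'\downarrow c$.

For (a), let $\theta_n$ be a nonrandom minimizer of $F(Q_\theta)$ on $\Theta_n$. Since $h^\top\theta_n\to_P0$, eventually $F(Q_\theta)\ge c$ throughout $\Theta_n$. The distances are then positive whp, so equality holds in the bound above and (a) follows. ∎

**Proof of Theorem 3.** *Step 1: the LS fit.* Fix any $R>|P|$. Apply Lemma A.5 with $\mathcal C_n=y+\mathbb R\mathbf 1$, $F=e$ and $\Theta_n=\mathcal K\cap\{|\theta|\le R\}$. The function
$$e(Q_\theta)=(1-\varrho^2+|\theta-\varrho\theta_0|^2)^{1/2}$$
is strongly convex on this ball. So $m_n$ and its minimizer $\bar\theta$ are Lipschitz functions of $h$. By Gaussian concentration, $m_n$ and $Q_{\bar\theta}$ are within $o_P(1)$ of their means. Since $M_n\to e_0>0$, Lemma A.5 forces $m_n\to e_0$.

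Suppose that $Q_{\bar\theta}\to P'\ne P$ along a subsequence. On the set $\{\theta\in\Theta_n:|Q_\theta-P|\le|P'-P|/2\}$, strong convexity keeps $e(Q_\theta)-h^\top\theta$ above $e_0$ by a fixed margin whp. This set contains $\tilde\theta$ whp, so part (a) contradicts (C4). Thus $Q_{\bar\theta}\to P$ and $h^\top\bar\theta\to\omega=e(P)-e_0>0$.

The first-order condition at $\bar\theta$ and the Cauchy–Schwarz inequality give, uniformly on $\Theta_n$,
$$h^\top\theta\le T(Q_\theta)+o_P(1),\qquad T(\kappa,r)=\omega+\frac{(\kappa_0-\varrho)(\kappa-\kappa_0)+r_0(r-r_0)}{e(P)}.\tag{A.14}$$
The function $T$ does not depend on $R$. Since $0\in\mathcal K$, we have $T(0)\ge0$.

*Step 2: choosing $t$.* We have $e(P)^2=\sigma(P)^2+(1-\varrho\kappa_0)^2$. Define $\phi_0$ by $\cos\phi_0=\sigma(P)/e(P)$ and $\sin\phi_0=(1-\varrho\kappa_0)/e(P)$. Direct calculation gives
$$T(0)=\sin\phi_0-e_0,\qquad T(P)-T(0)=\sigma(P)\cos\phi_0-\varrho\kappa_0\sin\phi_0.$$
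Thus $0<\phi_0<\pi/2$. Also $\omega\cos\phi_0<\sigma(P)$. By (A.11), the left side of (A.12) is at most the right side at $\phi=\phi_0$.

Let $\phi_1$ be the least $\phi\ge0$ with $\omega\cos\phi\le\sigma(P)$. We check that the reverse inequality holds at $\phi_1$. If $\phi_1=0$, the left side is at least $\omega\ge T(P)-T(0)$. If $\phi_1>0$, then $v=A(v)=\sigma(P)$, and the inequality follows from $\phi_1<\phi_0$.

Hence (A.12) has a solution $\phi\in[\phi_1,\phi_0]$. It satisfies condition (b) of Lemma A.4, since $r_0\cos\phi/\sigma(P)\ge r_0/e(P)=\partial_rT$. Let $(s,t)$ be given by that lemma.

*Step 3: locating the solutions.* Fix $\chi\in(\arctan(r_0/\kappa_0),\pi/2)$. Since $f_s(kQ)=kf_{s/k}(Q)$ and $f_0=\sigma$, we have $F_{s,t}(Q)/|Q|\to1$ as $|Q|\to\infty$. Also $|\nabla T|<1$. So we may choose $R$ such that $F_{s,t}>T$ on $|Q|=R$. Let
$$\Omega=\{\theta:\ |\theta|\le R,\ r_\theta\le\kappa_\theta\tan\chi\}.$$
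This set is compact and convex. By Lemma A.4, $F_{s,t}-T$ has a positive minimum on the fixed compact set $\{Q_\theta:\theta\in\partial\Omega\}$. Increase $s$ slightly, so that this remains true while $s>0$ and $F_{s,t}(P)<\omega$.

Take $\mathcal C_n=\{u:S_n(u)\le s,\ \operatorname{cov}_n(y,u)=t\}$. We verify that Lemma A.5 applies with $F=F_{s,t}$. The empirical law of $(y_i,\kappa z_i+rg_i)$ converges in probability in quadratic Wasserstein distance, so it can be coupled with its limit with $L^2$ error $o_P(1)$. The optimal coefficients $b$ in $S(u)$ are $O(\|u\|)$. Hence the two versions of $S$ differ by $o_P(1)\|u\|$ under this coupling. As $s>0$, shrinking by a factor $1-o_P(1)$ carries the projection on either sublevel set into the other. The distances to these sets therefore converge, and the covariance term converges directly.

Whp $\bar\theta\in\mathcal K\cap\Omega$, and $F_{s,t}(Q_{\bar\theta})-h^\top\bar\theta$ has a negative limit. By Lemma A.5(b) with $c=0$, the closed convex set
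$$\mathcal S_n=\{\theta\in\mathcal K:X\theta\in\mathcal C_n\}$$
meets $\Omega$ whp. By (A.14) and Lemma A.5(a), it misses $\partial\Omega$ whp. Thus $\mathcal S_n$ is whp nonempty, compact and contained in $\Omega$.

The set $\mathcal S_n$ is a sublevel set of problem (2.5). So whp solutions exist, and all of them satisfy $\angle(\hat\theta_t)\le\chi$. Since $t$ does not depend on $\chi$, letting $\chi\downarrow\arctan(r_0/\kappa_0)$ completes the proof. ∎
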